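# Forecasting explosive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an autoregression with stable or unit roots, the accumulated cost of least squares forecasting is of order $\log T$. With an explosive root it is of order $T$. This paper determines exactly how much of the latter cost is unavoidable. We consider AR($p$) processes with arbitrary roots and i.i.d. innovations $\epsilon_t$ having mean zero and a finite moment of some order greater than two. Let $\phi$ be the characteristic polynomial. The optimal long-run mean square forecast error equals the error of the best nonlinear forecast of the stationary moving average $\phi(B)\epsilon_t$. A single forecaster, which knows only an upper bound for the order, does at least this well almost surely for every $\phi$ and every such innovation law. No forecaster does better outside a Lebesgue null set of coefficients. An analogous result holds at each fixed horizon.

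When an explosive root is present, the optimal one-step error equals the innovation variance if and only if the innovations have differential entropy $-\infty$. It equals the least squares error if and only if they are Gaussian.

## 1. Introduction

A forecaster who does not know the parameters of a model makes two errors, one due to the disturbance and one due to estimation. Consider the AR($p$) process

$$\phi(B)y_t=\epsilon_t,\qquad \phi(z)=1-\beta_1z-\cdots-\beta_pz^p=\prod_{i=1}^p(1-\lambda_iz), \tag{1}$$

where $B$ is the backshift operator and the $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma^2$. The root $1/\lambda_i$ is called stable, unit or explosive according as $|\lambda_i|<1$, $=1$ or $>1$. For one-step forecasts $\hat y_t$, the second error is measured by

$$C_T=\sum_{t=1}^T(y_t-\hat y_t-\epsilon_t)^2 .$$

Suppose there is no explosive root, and the unit roots $1$, $-1$, $e^{\pm i\theta_k}$ have multiplicities $a$, $b$, $d_k$. Wei [19] proved that recursive least squares satisfies

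$$C_T/\log T\to\Big(p+a^2+b^2+2\sum_k d_k^2\Big)\sigma^2\quad\text{in probability}. \tag{2}$$

Lin and Wei [13] obtained almost sure convergence for simple roots at $\pm1$. They also found by simulation that differencing too often damages forecasts, and traced this to the unit root it creates in the moving average part.

These two costs are the same number. Filtering the data twice gives the moving average

$$x_t=\phi(B)^2y_t=\phi(B)\epsilon_t .$$

By [14, Theorem 3], the best linear forecast of $x_t$ from $n$ past values has mean square error $\sigma^2\{1+(a^2+b^2+2\sum d_k^2)/n+O(n^{-2})\}$. Summing the excess over $n\le T$ reproduces the unit root part of (2). So not knowing the unit roots costs least squares as much as removing them twice.

We prove that, for the term of order $T$, this correspondence is an exact optimality theorem, valid for nonlinear forecasters and non-Gaussian innovations. Assume that $E|\epsilon_t|^\alpha<\infty$ for some $\alpha>2$, and put

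$$M=\prod_{i=1}^p\max(1,|\lambda_i|),\qquad V=E\{x_1-E(x_1\mid x_0,x_{-1},\dots)\}^2 .$$

We construct a forecaster whose long-run mean square error is almost surely at most $V$ for every $\phi$. We show that no forecaster improves on $V$ outside a Lebesgue null set of coefficients, even if it knows the innovation law. The error of least squares is $\sigma^2M^2$. For $M>1$ there are three cases.

| Innovations | Optimal error |
|---|---|
| Entropy $-\infty$, for example any law without a density | $V=\sigma^2$ |
| Finite entropy, not Gaussian | $\sigma^2<V<\sigma^2M^2$ |
| Gaussian | $V=\sigma^2M^2$ |

The closest earlier work is of three kinds. First, Lai and Wei [12] established strong consistency of least squares for arbitrary roots. Fuller and Hasza [5] studied the least squares predictor in stationary and nonstationary models, and Ing, Lin and Yu [8] analysed multistep forecasts with a unit root. These papers concern particular procedures. Second, Rissanen [16] and Ploberger and Phillips [15] gave lower bounds for logarithmic loss that hold for almost all parameters. We use their argument, but it does not by itself identify the optimal squared error. Third, Kanter [10], Shepp, Slepian and Wyner [18] and Rosenblatt [17] studied nonlinear prediction of noninvertible moving averages with *known* coefficients. To our knowledge, the equivalence of that problem with forecasting an autoregression with *unknown* coefficients is new, as is the entropy criterion for $V=\sigma^2$.

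Section 2 proves the main theorem, for every fixed horizon. Section 3 compares the optimum with least squares. Section 4 discusses multi-step and density forecasts, and Section 5 concludes.

## 2. Main theorem

Throughout, (1) holds for $t\ge1$ with fixed initial values $y_0,\dots,y_{1-p}$. Earlier values are set to zero where a formula needs them. We allow $\beta_p=0$, so $p$ is only an upper bound for the order. The innovations are extended to $t\in\mathbb Z$ and satisfy:

**(A)** The $\epsilon_t$ are i.i.d. with law $F$, mean zero, variance $\sigma^2>0$, and $E|\epsilon_t|^\alpha<\infty$ for some $\alpha>2$.

Let $x_t=\phi(B)\epsilon_t$ for all $t$, and $\mathcal X=\sigma(x_t:t\le0)$. Write $1/\phi(z)=\sum\psi_iz^i$ and $1/\phi(z)^2=\sum\chi_iz^i$. For a fixed horizon $h\ge1$ define

$$\xi_n=\sum_{i<h}\chi_ix_{n+h-i},\qquad V_h=E\{\xi_0-E(\xi_0\mid\mathcal X)\}^2,\qquad V_h^0=\sigma^2\sum_{i<h}\psi_i^2 .$$

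Thus $V_1=V$, and $V_h^0$ is the $h$-step error when $\phi$ is known. A forecaster is a sequence of Borel functions $\hat y_{n+h|n}$ of the data up to time $n$. Its average loss is

$$L_T=T^{-1}\sum_{n=1}^T(y_{n+h}-\hat y_{n+h|n})^2 .$$

Factor $\phi=\phi_e\phi_s$, where $\phi_e$ has degree $q$ and contains the explosive roots, and $\phi_e(0)=1$. Since $\phi_s$ has no zeros in the open unit disc, its polynomial multiples approximate $1$ in $L^2$ of the circle. The process $\phi_e(B)\epsilon_t$ has a bounded spectral density. Hence, up to null sets,

$$\mathcal X=\sigma(\phi_e(B)\epsilon_t:t\le0). \tag{3}$$

Let $Y_t=(y_t,\dots,y_{t-p+1})'$ and $\Gamma_n=\sum_{t=1}^nY_{t-1}Y_{t-1}'$. Let $\hat\beta_n$ be the least squares estimate, taken as zero while $\Gamma_n$ is singular, and let $\hat\phi_n$ be the corresponding polynomial. Put $Q_n=(\hat\beta_n-\beta)'\Gamma_n(\hat\beta_n-\beta)$. In almost sure statements, constants may be random.

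**Lemma 1.** *Almost surely, $\det\Gamma_{n+1}/\det\Gamma_n\to M^2$ and $\liminf\lambda_{\min}(\Gamma_n)/n>0$. Moreover, for some $\rho<1$,*

$$Q_n=O(\zeta_n^2+\log n),\qquad \zeta_n=\sum_{t=1}^n\rho^{n-t}|\epsilon_t| .$$

*In particular, $Q_n=O(n^{2/\alpha})$.*

*Proof.* Let $U_t$ consist of the last $q$ values of $\phi_s(B)y_t$, and $W_t$ of the last $p-q$ values of $\phi_e(B)y_t$. An empty block is omitted. The two polynomials are coprime, so $(U_t,W_t)$ is a fixed nonsingular transform of $Y_t$, and we may work in these coordinates.

The block $U_t$ is the state of a purely explosive autoregression, whose companion matrix $A$ has $|\det A|=M$. The block $W_t$ is the state of a nonexplosive one. Both are driven by $\epsilon_t$. Let $\Gamma_n^U$ and $\Gamma_n^W$ be the diagonal blocks of $\Gamma_n$. Lai and Wei [12, Theorems 2–4] prove that, almost surely:

- $A^{-n}U_n$ converges, and $A^{-n}\Gamma_n^U(A^{-n})'$ has a positive definite limit;
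- $\liminf\lambda_{\min}(\Gamma_n^W)/n>0$ and $\log\lambda_{\max}(\Gamma_n^W)=O(\log n)$;
- $\ell_n=W_{n-1}'(\Gamma_n^W)^{-1}W_{n-1}\to0$.

Choose $\rho<1$ with $\|A^{-n}\|\le C\rho^n$. Then $|A^{-n}U_{t-1}|\le C\rho^{n-t}$ for $t\le n$. Put $D_n=\operatorname{diag}(A^{-n},(\Gamma_n^W)^{-1/2})$. The off-diagonal block of $D_n\Gamma_nD_n'$ has norm at most $C\sum_{t\le n}\rho^{n-t}\ell_t^{1/2}$, where $\ell_t=1$ while $\Gamma_t^W$ is singular. This tends to zero, so $D_n\Gamma_nD_n'$ has a positive definite limit.

The bound on $\lambda_{\min}$ follows. So does the first assertion, because $\det\Gamma_n\sim cM^{2n}\det\Gamma_n^W$ and $\det\Gamma_{n-1}^W/\det\Gamma_n^W=1-\ell_n$. Finally,

$$Q_n\le C\Big|A^{-n}\sum_{t\le n}U_{t-1}\epsilon_t\Big|^2+C\Big|(\Gamma_n^W)^{-1/2}\sum_{t\le n}W_{t-1}\epsilon_t\Big|^2 .$$

The first term is $O(\zeta_n^2)$. The second is $O(\log\lambda_{\max}(\Gamma_n^W))$ by [11, Lemma 1]. The last assertion follows from $\max_{t\le n}|\epsilon_t|=O(n^{1/\alpha})$. □

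Put $\hat x_{n,s}=\hat\phi_n(B)^2y_s$. Let $A_n$ be the forecast of $y_{n+h}$ obtained by iterating the recursion $\hat\phi_n(B)^2\hat y=0$ forward from the data at time $n$. With $1/\hat\phi_n(z)^2=\sum\hat\chi_{n,i}z^i$, we have the exact identity

$$y_{n+h}=A_n+\hat\xi_n,\qquad \hat\xi_n=\sum_{i<h}\hat\chi_{n,i}\hat x_{n,n+h-i}. \tag{4}$$

**Lemma 2.** *Almost surely, $\hat\beta_n\to\beta$ and, for each fixed integer $j$,*

$$T^{-1}\sum_{n\le T}(\hat x_{n,n+j}-x_{n+j})^2\to0,\qquad T^{-1}\sum_{n\le T}(\hat\xi_n-\xi_n)^2\to0 .$$

*Proof.* Let $\delta_n=\hat\phi_n-\phi$. By Lemma 1, its coefficient vector satisfies $|\delta_n|^2=O(n^{2/\alpha-1})$. Also $Y_n'\Gamma_n^{-1}Y_n=\det\Gamma_{n+1}/\det\Gamma_n-1$ is bounded, so $\Gamma_{n+1}\le C\Gamma_n$. Hence $|\delta_n(B)y_s|^2\le CQ_n$ for $1\le s\le n+|j|$. For $s>p$,

$$\hat x_{n,s}-x_s=2\delta_n(B)\epsilon_s+\delta_n(B)\{\delta_n(B)y_s\}.$$

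For $s=n+j$, the square of this is at most

$$Cn^{2/\alpha-1}\Big(\sum_{i=1}^p\epsilon_{s-i}^2+\zeta_n^2+\log n\Big).$$

Since $\sum_{n\le T}(\epsilon_n^2+\zeta_n^2)=O(T)$, the first limit follows. The second follows from it and $\hat\chi_{n,i}\to\chi_i$. □

Write $\operatorname{Ent}$ for differential entropy. Let $H=\operatorname{Ent}(F)$, with $H=-\infty$ if $F$ has no density. Let $f_\tau$ be the density of $F*N(0,\tau^2)$. Then

$$\operatorname{Ent}(f_\tau)\downarrow H\quad\text{as }\tau\downarrow0. \tag{5}$$

Indeed, adding independent noise cannot decrease entropy, and relative entropy with respect to $N(0,1)$ is lower semicontinuous.

The next lemma is Shannon's formula for the entropy gain of a filter; compare [10, 18]. We include a proof that needs no smoothness of $F$.

**Lemma 3.** *If $H>-\infty$, then $H_m=\operatorname{Ent}(x_1\mid x_0,\dots,x_{1-m})$ decreases to $H+\log M$.*

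*Proof.* Write $(x_1,\dots,x_n)'=\Phi e$ with $e=(\epsilon_{1-p},\dots,\epsilon_n)'$. Factor $\Phi=(\Phi\Phi')^{1/2}O$, and let the $p$ rows of $O_\perp$ complete $O$ to an orthogonal matrix. The matrix $\Phi\Phi'$ is Toeplitz with symbol $|\phi|^2$. Szegő's limit theorem and Jensen's formula give

$$\operatorname{Ent}(\Phi e)=\operatorname{Ent}(Oe)+n\log M+o(n).$$

On one side, $\operatorname{Ent}(Oe)\ge\operatorname{Ent}(e)-\operatorname{Ent}(O_\perp e)\ge nH-O(1)$.

For the other side, let $e^*=e+n^{-1}O_\perp'G$, where $G$ is an independent standard normal vector in $\mathbb R^p$. Then $Oe^*=Oe$, and the noise added to each coordinate has variance at most $n^{-2}$. Therefore

$$\begin{aligned}\operatorname{Ent}(Oe)&=\operatorname{Ent}(e^*)-\operatorname{Ent}(O_\perp e^*\mid Oe)\\&\le(n+p)\operatorname{Ent}(f_{1/n})-\operatorname{Ent}(O_\perp e^*\mid e)=nH+o(n),\end{aligned}$$

by (5) and $\operatorname{Ent}(O_\perp e^*\mid e)=-p\log n+O(1)$. The $H_m$ decrease, and their Cesàro means are $n^{-1}\operatorname{Ent}(\Phi e)$. □

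For the lower bound we allow part of the polynomial to be known. Fix $1\le d\le p$ and a real polynomial $\phi_0$ of degree $p-d$, with $\phi_0(0)=1$ and no explosive roots. Consider the family

$$\phi(z)=\phi_0(z)(1-b_1z-\cdots-b_dz^d),\qquad b\in\mathbb R^d. \tag{6}$$

The choice $\phi_0=1$ gives all AR($p$) models. The following is the argument of [16, 15], in almost sure form.

**Lemma 4.** *Suppose $H>-\infty$. For each $n$, let $q_n$ be a probability density on $\mathbb R^n$ that does not depend on $b$. Then for Lebesgue almost every $b$,*

$$\liminf_n\,-n^{-1}\log q_n(y_1,\dots,y_n)\ge H+\log M\quad a.s.$$

*Proof.* The series $\phi_0(B)y_t$ is an AR($d$) process with coefficient vector $b$ and the same $M$. Let $\hat b_n$ and $\tilde\Gamma_n$ be its least squares estimate and design matrix. Put

$$E_n=\{b:(b-\hat b_n)'\tilde\Gamma_n(b-\hat b_n)\le n\},$$

taken to be empty when $\tilde\Gamma_n$ is singular. By Lemma 1, almost surely the true $b$ belongs to $E_n$ eventually, and $n^{-1}\log\operatorname{vol}E_n\to-\log M$.

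Let $p_{b,n}$ be the density of $(y_1,\dots,y_n)$. Exchanging the order of integration gives

$$\int P_b\Big(b\in E_n,\ p_{b,n}\le\frac{q_n}{n^2\operatorname{vol}E_n}\Big)\,db\le n^{-2}.$$

By the Borel–Cantelli lemma, for almost every $b$ we have almost surely $q_n<n^2p_{b,n}\operatorname{vol}E_n$ eventually. The strong law gives $-n^{-1}\log p_{b,n}\to H$. □

Two further lemmas handle the case $H=-\infty$. Define

$$\Delta(\tau)=\tau^2\int (f_\tau')^2/f_\tau,\qquad \Delta^*(\tau)=\Delta(\tau/\sqrt2).$$

The Fisher information of $f_\tau$ is nonincreasing in $\tau$ and at most $\tau^{-2}$. Thus

$$0\le\Delta\le1,\qquad \Delta(\tau)\le c^{-2}\Delta(c\tau)\quad(0<c\le1). \tag{7}$$

De Bruijn's identity [2] states that $\tau\,d\operatorname{Ent}(f_\tau)/d\tau=\Delta(\tau)$. With (5), it gives

$$H=-\infty\iff\int_0^1\Delta(\tau)\,d\tau/\tau=\infty. \tag{8}$$

**Lemma 5.** *For $\tau>0$ and $L\ge1$, there is a bounded function $g$ such that $\mu(a)=Eg(\epsilon_0+a\tau)$ satisfies, for $|a|\le1$,*

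$$Eg(\epsilon_0+a\tau)^2\le C_L\Delta^*(\tau),\qquad|\mu''(a)|\le C_L\Delta^*(\tau),\qquad\mu'(0)\ge\Delta(\tau)-9L^{-2}\Delta^*(\tau).$$

*The constant $C_L$ depends only on $L$.*

*Proof.* By rescaling take $\tau=1$. Write $f=f_1$ and $S=-f'/f$. Let $k=f_{1/\sqrt2}$, and let $\nu$ be the $N(0,1/2)$ density. Then $f=k*\nu$ and $f''=k'*\nu'$. By the Cauchy–Schwarz inequality,

$$\int (f'')^2/f\le\int (k')^2/k\cdot\int(\nu')^2/\nu=4\Delta^* .$$

All moments of $S$ under $f$ are finite, since $S(\epsilon_0+G)=E(G\mid\epsilon_0+G)$ for an independent standard normal $G$. Integrating the derivative of $(f')^3/f^2$ gives $2\int S^4f=3\int S^2f''$. Hence $\int S^4f\le\frac94\int(f'')^2/f\le9\Delta^*$.

Put $g_0=S\,1\{|S|\le L\}$ and $g(u)=Eg_0(u+G)$. Then $\mu(a)=\int g_0(u)f(u-a)\,du$, and

$$\mu'(0)=\int_{|S|\le L}S^2f\ge\Delta-9L^{-2}\Delta^* .$$

Since $\int(\sqrt{f(\cdot-a)}-\sqrt f)^2\le a^2\Delta/4$, we also have

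$$\int g_0^2f(\cdot-a)\le2\Delta+L^2\Delta/2\le(4+L^2)\Delta^* .$$

Jensen's inequality now gives the first bound. The second follows by applying Cauchy–Schwarz to $\mu''(a)=\int g_0f''(\cdot-a)$. □

Let $\mathcal K$ be the space of real sequences $s=(s_t)_{t\le0}$ with $\phi_e(B)s_t=0$ for all $t\le0$. It has dimension $q$. Its elements are combinations of sequences $t^k\lambda_i^t$ with $|\lambda_i|>1$, so they decay geometrically as $t\to-\infty$. We give $\mathcal K$ the $\ell^2$ norm and write $\epsilon=(\epsilon_t)_{t\le0}$.

**Lemma 6.** *If $H=-\infty$, then for every $\phi$ we have $\mathcal X=\sigma(\epsilon_t:t\le0)$ up to null sets. Consequently $V_h=V_h^0$.*

*Proof.* We first prove the following claim by induction on $\dim\mathcal S$.

> If $s$ is a bounded random element of a subspace $\mathcal S\subset\mathcal K$, independent of $\epsilon$, then $s$ is almost surely a function of $r=\epsilon+s$.

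The claim is trivial for $\mathcal S=\{0\}$. Otherwise let $w_t=|t|^k\varrho^t$, with $\varrho>1$ and $t\le-1$, be the slowest rate of decay that occurs in $\mathcal S$. Let $\mathcal S'$ be the proper subspace of elements that are $o(w_t)$. The functionals $s\mapsto s_t/w_t$ are uniformly bounded on the unit ball of $\mathcal S$.

For $s\in\mathcal S\setminus\mathcal S'$, the sequence $s_t/w_t$ is, up to $o(1)$, a nonzero combination of at most $q$ exponentials $e^{i\theta t}$. By nonsingularity of the Vandermonde matrix,

$$\liminf_{t\to-\infty}\sum_{i<q}(s_{t-i}/w_{t-i})^2>0. \tag{9}$$

It suffices to show that $s$ modulo $\mathcal S'$ is a function of $r$. We can then subtract the component of $s$ orthogonal to $\mathcal S'$ and apply the induction hypothesis.

Let $\mathcal G_t=\sigma(r_u:t<u\le0)$, and put

$$a_t=s_t/w_t,\qquad v_t=\operatorname{Var}(a_t\mid\mathcal G_t),\qquad m^{(t)}=E(s\mid\mathcal G_t),\qquad d_t=E(|m^{(t-1)}-m^{(t)}|^2\mid\mathcal G_t).$$

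The martingale $m^{(t)}$ is bounded, so $\sum d_t<\infty$ almost surely. The conditional covariance matrices of $s$ converge, so $v_t-\operatorname{Var}(a_t\mid r)\to0$.

Let $\Omega_0$ be the event that the conditional law of $s$ given $r$ is not carried by one coset of $\mathcal S'$. Apply (9) and Fatou's lemma to the difference of two conditionally independent copies of $s$. On $\Omega_0$ we obtain a random $v_*>0$ with the following property: any $q$ consecutive indices, sufficiently far in the past, include one with $v_t\ge v_*$.

Fix $L\ge1$ and a constant $K\ge\sup_t|a_t|$. Let $\tau_t=Kw_t$, and let $g_t,\mu_t,\Delta_t,\Delta_t^*$ be the objects of Lemma 5 at $\tau_t$. Since $\epsilon_t$ is independent of $(s,\mathcal G_t)$, Taylor's formula gives

$$K\operatorname{Cov}(a_t,g_t(r_t)\mid\mathcal G_t)=K\operatorname{Cov}(a_t,\mu_t(a_t/K)\mid\mathcal G_t)\ge v_t\Delta_t-\kappa\Delta_t^* .$$

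Here $\kappa=C(L^{-2}+C_L/K)$, and $C$ does not depend on $K$ or $L$.

The variable $g_t(r_t)$ is $\mathcal G_{t-1}$-measurable. So in the covariance we may replace $a_t$ by $(m^{(t-1)}-m^{(t)})_t/w_t$, and the covariance is at most $C(C_Ld_t\Delta_t^*)^{1/2}$. With $R_n=\sum_{t=-n}^{-1}\Delta_t^*$, summation and Cauchy–Schwarz yield

$$\sum_{t=-n}^{-1}v_t\Delta_t\le\kappa R_n+O(R_n^{1/2})\quad a.s. \tag{10}$$

Because $\tau_{t-1}/\tau_t\to1/\varrho$, (7) and (8) imply $R_n\to\infty$. Choose $j$ with $\varrho^{-j}<1/\sqrt2$. On $\Omega_0$, for each sufficiently negative $t$, there is $t'\in(t-j-q,\,t-j]$ with $v_{t'}\ge v_*$. By (7), $\Delta_t^*\le C\Delta_{t'}$. Each $t'$ is used at most $q$ times, and $\Delta\le1$, so

$$R_n\le Cv_*^{-1}\sum_{t=-n}^{-1}v_t\Delta_t+O(1),$$

where again $C$ does not depend on $K$ or $L$. Together with (10), this gives $v_*\le C\kappa$ on $\Omega_0$. Letting first $K$ and then $L$ tend to infinity shows that $P(\Omega_0)=0$. The claim is proved.

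Apply the claim with $s$ uniform on the ball of radius $R$ in $\mathcal K$. There is then a measurable $\Psi$ such that, almost surely, $\Psi(\epsilon+s)=\epsilon$ for almost every $s$ in that ball.

Let $\epsilon,\epsilon'$ be conditionally independent copies given $\mathcal X$. By (3), $\epsilon'-\epsilon\in\mathcal K$. If $|\epsilon'-\epsilon|<2R$, the translated balls about $\epsilon$ and $\epsilon'$ overlap in positive measure, which forces $\epsilon=\epsilon'$. Since $R$ is arbitrary, $\epsilon=\epsilon'$ almost surely, and $\epsilon$ is $\mathcal X$-measurable.

Finally, $\xi_0$ is $\sum_{i<h}\psi_i\epsilon_{h-i}$ plus a function of $\epsilon$. Hence $V_h=V_h^0$. □

We can now state and prove the main result.

**Theorem 1.** *Fix $p$ and $h$.*

*(i) There is a forecaster, depending only on $p$ and $h$, such that for every $\beta\in\mathbb R^p$ and every $F$ satisfying (A),*

$$\limsup_{T\to\infty}L_T\le V_h\quad a.s.$$

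*(ii) Fix $F$ satisfying (A), the initial values, and the factor $\phi_0$ in (6). Take any forecaster, which may depend on all of these. Then for Lebesgue almost every $b\in\mathbb R^d$,*

$$\liminf_{T\to\infty}L_T\ge V_h\quad a.s.$$

*Proof of (i).* Write $X_n^{(m)}=(x_n,\dots,x_{n-m+1})$ and $\hat X_n^{(m)}=(\hat x_{n,n},\dots,\hat x_{n,n-m+1})$. The latter is known at time $n$.

Choose Lipschitz functions $g_i:\mathbb R^{m_i}\to[-1,1]$, $i\ge1$, such that for each $m$ the span of those with $m_i=m$ approximates every function in $C_c(\mathbb R^m)$ uniformly. Let $G_n\in\ell^2$ have entries $2^{-i}g_i(\hat X_n^{(m_i)})$ for $i\le n$ and zeros thereafter. Then $|G_n|\le1$. Define

$$\hat y_{n+h|n}=A_n+\langle w_n,G_n\rangle,\qquad e_n=y_{n+h}-\hat y_{n+h|n}.$$

For $2^j\le n<2^{j+1}$, put $\eta_j=2^{-j/2-1}$. Set $w_n=0$ if $n-h<2^j$, and otherwise

$$w_n=w_{n-h}+\eta_je_{n-h}G_{n-h}.$$

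Fix a finitely supported $w$, and let $e_n^*=\hat\xi_n-\langle w,G_n\rangle$. By (4), $\langle w_n-w,G_n\rangle=e_n^*-e_n$. Thus

$$|w_n+\eta_je_nG_n-w|^2-|w_n-w|^2\le\eta_j(e_n^*)^2-\eta_j(1-\eta_j)e_n^2 .$$

Telescope within each residue class modulo $h$. Over any initial part of the $j$th epoch, we get

$$(1-\eta_j)\sum e_n^2\le\sum(e_n^*)^2+h|w|^2/\eta_j .$$

Sum over epochs and use Lemma 2 and the ergodic theorem. This gives

$$\limsup L_T\le\lim T^{-1}\sum_{n\le T}(e_n^*)^2=E\Big\{\xi_0-\sum_iw_i2^{-i}g_i(X_0^{(m_i)})\Big\}^2\quad a.s.$$

By martingale convergence and the density of $C_c$ in $L^2$, the infimum of the right side over rational $w$ is $V_h$.

*Proof of (ii).* Suppose first that $H=-\infty$. The forecast error is $\sum_{i<h}\psi_i\epsilon_{n+h-i}$ plus a variable $D_n$ determined by the innovations up to time $n$. Along each residue class modulo $h$, the cross products of these two terms are martingale differences. Their sum is $o(\sum D_n^2)+O(1)$ by Chow's theorem [4]. Hence $\liminf L_T\ge V_h^0$ for every $b$, and Lemma 6 applies.

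Now suppose $H>-\infty$. We show that a forecaster beating $V_h$ would produce a density beating Lemma 4.

*Step 1: a countable family of densities.* Put

$$Z_n=(x_{n+h},\dots,x_{n+1}),\qquad\hat Z_n=(\hat x_{n,n+h},\dots,\hat x_{n,n+1}).$$

With the evident coefficient vectors, $\xi_n=\chi'Z_n$ and $\hat\xi_n=\hat\chi_n'\hat Z_n$. Let $\gamma$ be the product Laplace density on $\mathbb R^h$. For each $m$, let $g$ run through a countable, uniformly dense family of Lipschitz functions in $C_c(\mathbb R^{h+m})$, and set

$$\pi(u\mid X)=\gamma(u)e^{g(u,X)}\Big/\int\gamma(v)e^{g(v,X)}\,dv .$$

Then $\log\pi$ is Lipschitz in $(u,X)$. Also $\pi\le C\gamma$ and $|\pi(u\mid X)-\pi(u\mid X')|\le C|X-X'|\gamma(u)$.

Let $k_m$ be the conditional density of $Z_0$ given $X_0^{(m)}$. We claim that

$$\inf_gE\log\{k_m(Z_0\mid X_0^{(m)})/\pi(Z_0\mid X_0^{(m)})\}=0. \tag{11}$$

To see this, first take for $g$ the function $\log(k_m/\gamma)$ clipped to $[-N,N]$. The normalizing integral is at most $1+e^{-N}$, and $\log(k_m/\gamma)$ is integrable. So the expectation in (11) tends to zero as $N\to\infty$. Each clipped function is a bounded almost everywhere limit of members of our family, and dominated convergence proves (11).

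*Step 2: tilting by the forecaster.* Fix $m$, $g$, an integer $L\ge1$, a rational $\tau>0$, and a residue $j$ modulo $h$. Abbreviate $\hat X_n=\hat X_n^{(m)}$. Put $\ell_L(v)=\min(v^2,L)$ and

$$a_n(u)=L^{-1}\ell_L(\hat\chi_n'u+A_n-\hat y_{n+h|n}),\qquad \bar a_n=\int a_n(u)\pi(u\mid\hat X_n)\,du .$$

The function $a_n$ is known at time $n$ and takes values in $[0,1]$. By (4), $La_n(\hat Z_n)$ is the squared forecast error truncated at $L$. Define

$$\tilde\pi_n(u)=\pi(u\mid\hat X_n)e^{-\tau a_n(u)}/N_n,$$

where $N_n$ normalizes the density. From $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we get $\log N_n\le-\tau\bar a_n+\tau^2/2$.

Given the data up to time $n$, the map $(y_{n+1},\dots,y_{n+h})\mapsto\hat Z_n$ is affine with Jacobian of modulus one. So the product of the $\tilde\pi_n(\hat Z_n)$ over $n\equiv j$, preceded by any fixed positive density for the first observations, is a joint density of the data. It does not depend on $b$.

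Apply Lemma 4 to all these densities. There are countably many, so one null set of $b$ serves for all of them. Fix $b$ outside this set. Write $\operatorname{av}$ for the average over $n\le T$ with $n\equiv j$. Almost surely,

$$h(H+\log M)\le\liminf\operatorname{av}\{-\log\pi(\hat Z_n\mid\hat X_n)+\tau(a_n(\hat Z_n)-\bar a_n)\}+\tau^2/2. \tag{12}$$

*Step 3: choosing the density.* Given $\tau$, use Lemma 3 to choose $m$ with

$$\operatorname{Ent}(Z_0\mid X_0^{(m)})\le hH_m\le h(H+\log M)+\tau^2/2 .$$

Then choose $g$ so that the expectation in (11) is at most $\tau^2/2$. These choices may depend on $b$, because (12) holds for all choices simultaneously.

By Lemma 2, the Lipschitz property, and the strong law for finitely dependent sequences,

$$\operatorname{av}\{-\log\pi(\hat Z_n\mid\hat X_n)\}\to E\{-\log\pi(Z_0\mid X_0^{(m)})\}\le h(H+\log M)+\tau^2 .$$

Thus (12) gives

$$\liminf\operatorname{av}\{a_n(\hat Z_n)-\bar a_n\}\ge-3\tau/2. \tag{13}$$

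Next, $L\bar a_n\ge\Lambda(\hat\chi_n,\hat X_n)$, where

$$\Lambda(\chi,X)=\inf_c\int\ell_L(\chi'u-c)\pi(u\mid X)\,du .$$

The function $\Lambda$ is bounded and Lipschitz, so $\operatorname{av}\Lambda(\hat\chi_n,\hat X_n)\to E\Lambda(\chi,X_0^{(m)})$. By Pinsker's inequality, the expected total variation distance between $k_m$ and $\pi$ is at most $\tau/2$. Conditioning on $\mathcal X$ in place of $X_0^{(m)}$ can only reduce the minimal risk. Therefore

$$E\Lambda(\chi,X_0^{(m)})\ge V_h^{(L)}-L\tau/2,\qquad V_h^{(L)}=E\inf_cE\{\ell_L(\xi_0-c)\mid\mathcal X\}.$$

Combining this with (13) over the $h$ residue classes gives $\liminf L_T\ge V_h^{(L)}-2L\tau$. Let $\tau\to0$.

It remains to check that $V_h^{(L)}\uparrow V_h$. For any law with finite variance, approximate minimizers $c_L$ of $E\ell_L(\xi-c)$ stay bounded as $L\to\infty$, since otherwise the minimum would diverge. Fatou's lemma along a convergent subsequence shows that the minimum increases to the variance. Apply this to the conditional law of $\xi_0$ and use monotone convergence. □

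**Remark 1.** The null set in (ii) cannot be removed, since a forecaster built on one particular $\phi$ has error $V_h^0$ there. The factor $\phi_0$ shows that the bound also holds within models with prescribed unit roots, and that knowing those roots does not lower it.

**Remark 2.** In the presence of an explosive root, the least squares residual $\hat\phi_n(B)y_{n+1}$ differs from $\epsilon_{n+1}$ by an amount of order one. A second application of the filter makes the estimation error quadratic, and Lemma 2 shows that it then vanishes on average. Part (ii) says that, for almost every $b$, the second filtering loses nothing in the long run.

**Remark 3.** The gradient inequality in (i) is that of Cesa-Bianchi, Long and Warmuth [3]. Competing with a countable family of predictors is a standard device for stationary ergodic series [1, 6]. Lemma 2 is what makes it applicable here.

## 3. Implications of the main theorem

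In this section $h=1$. By Chow's theorem, $C_T/T$ has the same upper and lower limits as $L_T-\sigma^2$. So $V-\sigma^2$ is the unavoidable cost per observation of not knowing the coefficients.

Let $I\in(0,\infty]$ be the Fisher information of $F$ for location. By Huber [7],

$$I=\sup_{g\in C_c^\infty}\{Eg'(\epsilon_0)\}^2/Eg(\epsilon_0)^2,$$

where the supremum is over $g$ with positive denominator. When $I$ is finite, $F$ has an absolutely continuous density $f$ and $I=\int(f')^2/f$.

**Theorem 2.** *Assume (A).*

*(i) For every $\phi$, recursive least squares satisfies $L_T\to\sigma^2M^2$ a.s.*

*(ii) We have $(M^2-1)/I\le V-\sigma^2\le\sigma^2(M^2-1)$.*

*(iii) Suppose $M>1$. Then $V=\sigma^2$ if and only if $H=-\infty$, and $V=\sigma^2M^2$ if and only if $F$ is Gaussian.*

*(iv) For fixed $F$ and $p$, $(V-\sigma^2)/(M^2-1)\to1/I$ as $M\downarrow1$, uniformly in $\phi$.*

Part (i) is a quick consequence of the results of Lai and Wei and is included for comparison.

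*Proof.* (i) The residual sum of squares is $\mathrm{RSS}_n=\sum_{t\le n}\epsilon_t^2-Q_n\sim n\sigma^2$. The usual updating identity is

$$\mathrm{RSS}_n-\mathrm{RSS}_{n-1}=(y_n-\hat y_n)^2\det\Gamma_{n-1}/\det\Gamma_n .$$

The ratio of determinants tends to $M^{-2}$ by Lemma 1.

(ii) By (3), $V$ is unchanged when $\phi$ is replaced by $\phi_e$. So assume $\phi=\phi_e=\sum_{j=0}^q\varphi_jz^j$.

The closed linear span of the $x_t$, $t\le0$, consists of the variables $\langle u,\epsilon\rangle$ with $u\in\ell^2$ orthogonal to $\mathcal K$. Write $x_1=\epsilon_1+\langle a,\epsilon\rangle$. Let $P$ be the orthogonal projection onto $\mathcal K$, and put $c=Pa$. The best linear forecast of $x_1$ has error $\epsilon_1+\langle c,\epsilon\rangle$. The Kolmogorov–Szegő formula gives $|c|^2=M^2-1$, and

$$V-\sigma^2=E\{\langle c,\epsilon\rangle-E(\langle c,\epsilon\rangle\mid\mathcal X)\}^2. \tag{14}$$

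This proves the upper bound.

For finitely supported $(u_t)_{t\le0}$, write $\sum u_tx_t=\sum l_t(u)\epsilon_t$, where $l_t(u)=\sum_j\varphi_ju_{t+j}$ and $u_t=0$ for $t>0$. Since $c\in\mathcal K$, we have $\sum c_tl_t(u)=0$.

Suppose $I<\infty$, and put $S=-\sum c_t(f'/f)(\epsilon_t)$. Integration by parts gives $E\{S\exp(i\sum u_tx_t)\}=0$ for all $u$, so $E(S\mid\mathcal X)=0$. Also $ES^2=I|c|^2$ and $E(S\langle c,\epsilon\rangle)=|c|^2$. Cauchy–Schwarz in (14) gives the lower bound.

(iii) If $H=-\infty$, Lemma 6 gives $V=\sigma^2$. Conversely, suppose $V=\sigma^2$ and $H>-\infty$. Then $x_1-\epsilon_1$ is $\mathcal X$-measurable, so $\operatorname{Ent}(x_1\mid\mathcal X)=H$. Mutual information is continuous along increasing $\sigma$-fields, so $H_m\to H$. Lemma 3 then forces $M=1$.

If $F$ is Gaussian, the best forecast is linear and $V=\sigma^2M^2$. Conversely, suppose $V=\sigma^2M^2$. By (14), $E(\langle c,\epsilon\rangle\mid\mathcal X)=0$.

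A nonzero element of $\mathcal K$ cannot vanish at $q$ consecutive indices, so there is $t_0\le-q$ with $c_{t_0}\ne0$. Let $\kappa$ be the logarithm of the characteristic function of $F$ near zero. For small $u$ supported on $[t_0,0]$, the identity $E\{\langle c,\epsilon\rangle\exp(i\sum u_tx_t)\}=0$ becomes

$$\sum_tc_t\,\kappa'(l_t(u))=0 .$$

This is a finite sum, because $\kappa'(0)=0$. The form $l_{t_0}$ is the only one that involves both $u_{t_0}$ and $u_{t_0+q}$. So for each other nonzero $l_t$ there is a direction on which $l_t$ vanishes and $l_{t_0}$ does not.

Taking finite differences in these directions removes every term except the one indexed by $t_0$. Thus differences of $\kappa'$ of some fixed order vanish near zero, and $\kappa$ is a polynomial there. By Marcinkiewicz's theorem in its local form [9], $F$ is Gaussian.

(iv) Extend $s\in\mathcal K$ to $t=1$ by its recursion. Then $s_1=-\langle c,s\rangle$, so $s_1^2\le|c|^2\sum_{t\le0}s_t^2$. By shift invariance, $s_t^2\le|c|^2|s|^2$ for every $t\le0$. Hence $P_{tt}\le|c|^2$, which tends to zero as $M\downarrow1$.

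Let $g$ be a function in $C_c^\infty$ minus its mean under $F$, normalized so that $Eg'(\epsilon_0)=1$. Each $\epsilon_t-(P\epsilon)_t$ is $\mathcal X$-measurable. Using $\sum c_t(P\epsilon)_t=\langle c,\epsilon\rangle$, Taylor's formula gives

$$\langle c,\epsilon\rangle+\sum c_tg(\epsilon_t-(P\epsilon)_t)=\sum c_tg(\epsilon_t)-\sum c_t\{g'(\epsilon_t)-1\}(P\epsilon)_t+R,$$

where $|R|\le C|c|\,|P\epsilon|\min(1,|c|\,|P\epsilon|)$.

Let $u^{(1)},\dots,u^{(q)}$ be an orthonormal basis of $\mathcal K$. The variables $\langle u^{(i)},\epsilon\rangle$ are bounded in $L^\alpha$, uniformly in $\phi$, by the Marcinkiewicz–Zygmund inequality. So $\|R\|_2=o(|c|)$. The second sum on the right equals

$$\sum_i\langle u^{(i)},\epsilon\rangle\sum_tc_tu_t^{(i)}\{g'(\epsilon_t)-1\}.$$

The inner sums are $O(|c|^2)$ in every $L^r$ with $r<\infty$, since $|u_t^{(i)}|\le|c|$ and $g'$ is bounded. By Hölder's inequality this term is also $o(|c|)$ in $L^2$.

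Now (14) gives $V-\sigma^2\le|c|^2\{Eg(\epsilon_0)^2+o(1)\}$. Huber's formula lets us make $Eg(\epsilon_0)^2$ smaller than any number exceeding $1/I$. With (ii), this proves (iv). □

The differencing argument in (iii) is the classical one of Darmois and Skitovich; see [9]. Rosenblatt [17] proved nonlinearity of the best forecast under conditions on higher cumulants. Parts (ii) and (iv) adapt the Cramér–Rao inequality and the one-step estimator.

Theorems 1 and 2 show that, for non-Gaussian innovations, least squares is strictly improved upon at *every* explosive parameter. The gain can be large. Take $\phi(z)=1-\lambda z$ with $\lambda>1$ and centred exponential innovations; compare [18].

Given $x_{1-m},\dots,x_0$, the vector $(\epsilon_{-m},\dots,\epsilon_0)$ lies on a half-line with direction $(\lambda^t)$. Along that half-line its density decays exponentially at rate $\sigma^{-1}\sum_{t=-m}^0\lambda^t$. Letting $m\to\infty$ gives $\operatorname{Var}(\epsilon_0\mid\mathcal X)=\sigma^2(1-1/\lambda)^2$. Hence

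$$V-\sigma^2=\sigma^2(\lambda-1)^2,\qquad\text{against }\sigma^2(\lambda^2-1)\text{ for least squares}.$$

At $\lambda=1.05$, the accumulated cost of least squares is asymptotically 41 times the optimum.

## 4. Multi-step and density forecasts

For an AR(1) process the dependence on the horizon is explicit. Here $\chi_i=(i+1)\lambda^i$, so $\xi_0=\sum_{i<h}\lambda^i\epsilon_{h-i}-h\lambda^h\epsilon_0$. For every $F$ satisfying (A),

$$V_h=V_h^0+h^2\lambda^{2h-2}(V-\sigma^2).$$

Suppose $|\lambda|>1$ and $H>-\infty$. Then the ratio $V_h/V_h^0$ grows like $h^2$. By Theorem 1, this loss is not a defect of the plug-in or the direct method. Every forecaster incurs it at almost every such $\lambda$.

For density forecasts the cost does not depend on the innovation law.

**Corollary 1.** *There are joint densities $q_n$, consistent in $n$ and depending only on $p$, such that for every $\phi$ and every $F$ satisfying (A) with $H>-\infty$,*

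$$\limsup_n\,-n^{-1}\log q_n(y_1,\dots,y_n)\le H+\log M\quad a.s.$$

*For a given such $F$, no sequence of densities has a smaller lower limit outside a null set of coefficients.*

*Proof.* Take $h=1$, and mix with positive weights the countably many densities $\prod_t\pi(\hat Z_t\mid\hat X_t)$ from the proof of Theorem 1(ii). The negative logarithm of the mixture exceeds that of any component by at most a constant. The choice of $m$ and $g$ in Step 3, which is available for every $\phi$, gives the upper bound. The lower bound is Lemma 4. □

## 5. Conclusions

For autoregressions with i.i.d. innovations satisfying (A), not knowing the coefficients costs, for almost every parameter, exactly as much in the long run as filtering the data once too often. This identifies the best attainable mean square error at every fixed horizon. With an explosive root, the optimal one-step error is the innovation variance exactly when the innovations have entropy $-\infty$. It is the least squares error exactly when they are Gaussian.

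The results concern the term of order $T$ in the accumulated loss. They give no rate of convergence for the forecaster in Theorem 1(i), and they do not refine the logarithmic law (2), which governs least squares when $M=1$.
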